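\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{assumption}{\bfseries Assumption}

\providecommand{\iprod}[2]{\langle #1,\,#2\rangle}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\mnorm}[1]{\lvert#1\rvert}
\newcommand{\pf}{\par\smallskip\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}

\def\R{\mathbb{R}}
\def\H{\mathcal{H}}
\def\V{\mathcal{V}}
\def\S{\mathcal{S}}
\def\X{\mathcal{X}}
\def\W{\mathcal{W}}
\def\L{\mathcal{L}}
\def\G{\mathcal{G}}
\def\eps{\varepsilon}

\title{\LARGE \bfseries Efficient Byzantine Fault-Tolerance under Minimal Redundancy \\ for Long Gaussian Measurement Blocks at Any Fixed Rate Below One}
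\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact decentralized optimization with $f$ Byzantine agents requires $2f$-redundancy of the non-faulty costs. Exhaustive search needs no more than this, but known efficient algorithms need considerably more. We close this gap for a class of random sensing problems. Each of $n$ agents holds $m$ Gaussian linear measurements of a vector in $\R^d$ with a known norm bound. Suppose that the rate $d/(nm)$ is at most a constant $\gamma<1$, that $n$ is large, and that $m\ge n^{C(\gamma)}$. At small rates, a large constant $m$ is enough. We give a deterministic peer-to-peer algorithm, polynomial in communication and computation, that with high probability converges linearly to the exact solution whenever $2f$-redundancy holds. This includes the boundary case $(n-2f)m=d$. The faulty agents may be chosen with knowledge of all the data, and their messages are arbitrary. Under the same block-length assumption, the algorithm also list-decodes up to any fixed margin from the Johnson bound, and it does so stably under noise. The main idea is to pass over-relaxed projections along short routes of agents, and to filter routes instead of agents.
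\end{abstract}

\section{\bfseries Introduction}
\label{sec:intro}

Let $\V=\{1,\ldots,n\}$ be the agents of a synchronous, complete peer-to-peer network. Agent $i$ privately holds a convex differentiable cost $Q_i:\R^d\to\R$, whose set of minimum points we denote by $\X_i$. Up to $f$ agents are Byzantine faulty. They may know all the costs, act together, and send any message to any agent. The remaining agents form a set $\H$ that is unknown to the algorithm. Optimization in this model goes back to Su and Vaidya~\cite{su}. We use two notions from~\cite{gv,gdv}.

\medskip
\begin{definition}[Exact fault-tolerance]
An algorithm has exact fault-tolerance if the estimates of every agent in $\H$ converge to a minimum point of $\sum_{i\in\H}Q_i$, whatever the faulty agents do.
\end{definition}

\medskip
\begin{definition}[$2f$-redundancy]
The non-faulty agents have $2f$-redundancy if the sums $\sum_{i\in\S}Q_i$, for $\S\subseteq\H$ with $\mnorm{\S}\ge n-2f$, all have the same nonempty set of minimum points.
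\end{definition}
\medskip

Exact fault-tolerance requires $2f$-redundancy~\cite{gv}. Gupta, Doan and Vaidya~\cite{gdv} sought an iterative peer-to-peer algorithm under this minimal condition. Their agents discard distant estimates by comparative elimination, average the rest, and project onto their own minimum sets. For $\mu$-smooth costs with a $\lambda$-strongly convex average, they prove convergence under the additional condition
\begin{align}
\frac{f}{n-f}<\Big(\sqrt{1+\lambda/\mu}-1\Big)^2. \label{eqn:old}
\end{align}

Condition~\eqref{eqn:old} is severe when the agents need each other most. Consider linear sensing, the example treated in~\cite{gdv}, where $Q_i(x)=\norm{A_ix-b_i}^2$ and $b_i=A_ix^*$. Let each $A_i$ be a generic $m\times d$ matrix, and put
\[k=d/m.\]
It takes $\lceil k\rceil$ agents to determine $x^*$, and $2f$-redundancy amounts to $f\le(n-k)/2$. However, $\mu/\lambda\ge k$ (see Section~\ref{sec:ex}). Hence~\eqref{eqn:old} does not allow even one faulty agent once $k\ge\sqrt n/2$.

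We ask whether an efficient algorithm can tolerate all $(n-k)/2$ faults. In coding terms, this means decoding an unstructured linear code up to half its minimum distance, when the faulty agents can also lie about their part of the code. We show that this is possible for Gaussian matrices with sufficiently long blocks.

\subsection{\bfseries Summary of our contributions}

{\bf Theorem} ({\em Informal}): Fix $\gamma<1$. Suppose that the $A_i$ are independent standard Gaussian matrices, $k\le\gamma n$, $n$ is large, $m\ge n^{C(\gamma)}$, and a bound on $\norm{x^*}$ is known. With probability at least $1-e^{-n}$, a polynomial-time peer-to-peer algorithm has exact fault-tolerance for every $f\le(n-k)/2$. If $k/n$ is below a small absolute constant, it suffices that $m$ exceed an absolute constant.

\medskip
No algorithm tolerates more faults. As in~\cite{gdv}, an agent uses its cost only to project onto $\X_i$. The result therefore covers all convex differentiable costs with these minimum sets, with no assumption on $\mu$ or $\lambda$.

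The proof gives a second result, which allows noise and, at low rates, a faulty majority. Suppose that $(n-f)^2\ge kn+\zeta n^2$ for a fixed $\zeta>0$, and that the blocks are long in the same sense. Then each non-faulty agent finds at most $2/\zeta$ points, one of which approximates $x^*$ up to an error proportional to the noise. Section~\ref{sec:ft} states both results precisely.

The exponents in our bounds are large, and they grow as $\gamma\to1$. Our claim concerns polynomial-time solvability, not practical performance.

\subsection{\bfseries Related work}

Algorithms that need only redundancy enumerate subsets of agents~\cite{gv2,lgv}. The efficient gradient filters of~\cite{gv,gv3} require $f/n=O(\lambda/\mu)$. Zhu, Lin, Velasquez and Liu~\cite{zhu} extend the method of~\cite{gdv} to constrained consensus, with a redundancy requirement that depends on a regularity constant of the sets. For worst-case matrices, reconstruction from corrupted linear measurements is NP-hard~\cite{mao}.

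The closest results for Gaussian matrices come from decoding by convex programming~\cite{ct}, where the decoder knows all the true $A_i$. Stojnic, Parvaresh and Hassibi~\cite{sph} show, in the equivalent language of block-sparse recovery, that minimizing $\sum_i\norm{A_ix-b_i}$ tolerates a fraction of faults approaching $1/2$ as $k/n\to0$ and $m\to\infty$. For general rates, Stojnic's guarantee against worst-case errors~\cite{stojnic} becomes $(n-2f)^2>kn$ in the limit of long blocks. Our condition is $n-2f\ge k$. The message passing thresholds of~\cite{djm} concern errors chosen independently of the matrix. Reed--Solomon codes can be decoded up to the Johnson bound $n-f>\sqrt{kn}$~\cite{gs}, by means of their algebraic structure.

List-decodable regression from batches~\cite{das,dkklp} allows faulty agents to falsify their matrices, as we do. Those works cover more general distributions and much shorter blocks, but their sample bounds exceed the redundancy threshold by factors that grow with $d$. Our outer loop, which alternates list-decodable mean estimation~\cite{csv} with pruning, follows the pattern of~\cite{dkklp}. Our spectral filter is a version of the subspace isotropic filter of~\cite{dkklt}. The passage from first moments to a subset with bounded covariance appears in~\cite{scv}.

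The new ingredient is what we give to the filter: the endpoints of non-backtracking routes of over-relaxed projections. Their analysis rests on an inequality of Haagerup type~\cite{haagerup,rx}. Such inequalities pass to random matrices by strong asymptotic freeness~\cite{cm}, for which quantitative forms are known~\cite{cgv}. We prove the version we need directly, adapting the conditioning technique used for message passing~\cite{bolt,bm}.

\section{\bfseries The Algorithm and Its Fault-Tolerance}
\label{sec:algo}

Write $h=n-f$, and let $[x]_{\X_j}$ be the Euclidean projection of $x$ onto $\X_j$. The basic operation is the over-relaxed projection
\begin{align}
x\mapsto x+k\,([x]_{\X_j}-x). \label{eqn:over}
\end{align}
In the sensing problem, let $P_j$ be the orthogonal projection onto the row space of $A_j$. Then~\eqref{eqn:over} multiplies the error $x-x^*$ by
\[T_j=I-kP_j.\]
This matrix has mean zero, and it stretches a typical vector by about $\sqrt{k-1}$.

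Suppose that we apply~\eqref{eqn:over} along a route of $D$ non-faulty agents, never using the same agent twice in a row. For large $k$, the endpoint is typically far from $x^*$. However, different routes err in nearly orthogonal directions. In any one direction, the average absolute error is only $O(D(k/h)^{D/2})$ times the initial error.

About a fraction $(h/n)^D$ of the routes avoid the faulty agents. List-decodable mean estimation loses the inverse square root of this fraction. The net effect on the error is therefore a factor
\[O\big(D\,(kn/h^2)^{D/2}\big).\]
Under $2f$-redundancy, $h\ge(n+k)/2>\sqrt{kn}$. Thus a constant $D$ makes the factor small when $k/n$ is bounded away from one.

We now fix the notation. A {\em route} of length $\ell$ in $\S\subseteq\V$ is a sequence $w\in\S^\ell$ in which consecutive entries differ. Let $\W_\ell(\S)$ be the set of these routes, and put $T_w=T_{w_1}\cdots T_{w_\ell}$. The empty route gives the identity. For a margin $\zeta\in(0,1)$, define
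\begin{align}
K=\frac{20}{\zeta},\qquad \eps=\frac{1}{624K^2},\qquad c=\frac{(\eps\zeta)^2}{200}. \label{eqn:const}
\end{align}
If $k\le cn$, let $D=1$. Otherwise, let $D$ be the least positive integer such that
\begin{align}
16D(1-\zeta)^{D/2}\le\eps. \label{eqn:D}
\end{align}
Thus $D=O(\zeta^{-1}\log(2/\zeta))$. Finally, put
\[N=n(n-1)^{D-1},\qquad \beta=h(h-1)^{D-1}/N.\]

To {\em query} agent $j$ at $y$ is to send it $y$ and ask for $[y]_{\X_j}$. A faulty agent may return any vector. A missing reply is read as zero, and agents may query themselves. Each non-faulty agent runs its own copy of Algorithm~\ref{algo}, so no agreement or broadcast protocol is needed.

\begin{algorithm}[t]
\SetAlgoLined
Agent $i$ knows $n,f,k,\zeta$ and a radius $R>0$. It starts with the list $\L_i^0=\{0\}$. In iteration $t=1,2,\ldots$ it sets $r=2^{1-t}R$ and $\Lambda=256\,\eps^2\beta Nr^2$.

\medskip
{\bf Step S1 (Routing).} For each $x\in\L_i^{t-1}$, put $y_\emptyset=x$. For $\ell=1,\ldots,D$ and every route $(j,w)\in\W_\ell(\V)$, query $j$ at $y_w$ and put
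\[y_{(j,w)}=y_w+k\,(\text{reply}-y_w).\]

{\bf Step S2 (Spectral filter).} For each $x$ separately, give every $w\in\W_D(\V)$ the weight $\omega_w=1$, and repeat the following. Let $\Sigma=\sum_w\omega_wy_wy_w^T$. Let $U$ be the span of its eigenvectors with eigenvalue above $\Lambda$.

If $\dim U\le32/\beta$, stop. The orthogonal projections of the $N$ points $y_w$ onto $U$ become {\em candidates}.

Otherwise, let $\Gamma$ be the inverse of $\Sigma$ on $U$ and zero on $U^\perp$. Put $s_w=y_w^T\Gamma y_w$ and $\bar s=\max\{s_w:\omega_w>0\}$. Multiply each $\omega_w$ by $1-s_w/\bar s$.

\medskip
{\bf Step S3 (Pruning).} Pool the candidates. Query every agent $j$ at every candidate $y$, and let $\Delta_j(y)$ be the distance from $y$ to the reply. The {\em supporters} of $y$ are
\[\S(y)=\{j:\sqrt k\,\Delta_j(y)\le r/(6K)\}.\]
Call $y$ {\em admissible} if some $\alpha\in[0,1]^n$, zero outside $\S(y)$, satisfies
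\[\sum_{j\in\V}\alpha_j=h-\frac{\zeta n}{8},\quad \sum_{j\in\S(y')}\alpha_j\le k+\frac{\zeta n}{4}\]
for all candidates $y'$ with $\norm{y'-y}>r/3$. Greedily choose $\L_i^t$ to be a maximal set of admissible candidates with pairwise distances above $r/3$.

\medskip
{\bf Step S4 (Estimate).} Score each candidate $y$ by the $h$-th smallest of $\Delta_1(y),\ldots,\Delta_n(y)$. Let $x_i^t$ be a candidate of least score.
\caption{Routed Projections with a Spectral Filter}
\label{algo}
\end{algorithm}

\medskip
{\bf Remark (Cost):} We work in exact real arithmetic. We show below that every list has at most $2/\zeta$ points, and that each run of the filter makes at most $N$ updates. An iteration thus takes $D+1$ exchanges of queries and replies, in which an agent issues $O_\zeta(n^{D+1})$ queries. An agent ignores queries from a peer in excess of this bound. Apart from projections, the local work is dominated by $O_\zeta(n^D)$ eigendecompositions and linear programs of polynomial size.

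\subsection{\bfseries Fault-Tolerance Property}
\label{sec:ft}

\begin{assumption}[Random minimum sets]
\label{asp:rand}
The matrices $A_1,\ldots,A_n\in\R^{m\times d}$ have independent standard Gaussian entries, and $1\le k\le n$. For each non-faulty agent $i$, the set $\X_i$ is a translate of $\ker A_i$.
\end{assumption}
\medskip

For example, $Q_i(x)=q_i(A_ix)$ qualifies for any convex differentiable $q_i$ with a unique minimum point. The costs, the solution and the set $\H$ may all be chosen after the matrices are drawn.

The second assumption involves a constant $C$ that the theorems supply.

\medskip
\begin{assumption}[Block length]
\label{asp:len}
We have $n\ge C$. Moreover, either $m\ge n^C$, or $m\ge C$ and $k\le n/C$.
\end{assumption}

\medskip
\begin{lemma}
\label{lem:red}
Under Assumption~\ref{asp:rand}, the following holds almost surely for all $1\le f<n/2$. The non-faulty agents have $2f$-redundancy if and only if their minimum sets have a common point and $n-2f\ge k$. That point is then the unique minimum point $x^*_\H$ of $\sum_{i\in\H}Q_i$.
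\end{lemma}

\pf Suppose that $2f$-redundancy holds. A minimum point of the sum over $\H$ also minimizes the sum over $\H\setminus\{i\}$. Subtracting gradients shows that it lies in $\X_i$, for every $i\in\H$.

Whenever a common point exists, the sum over $\S\subseteq\H$ has minimum set $\bigcap_{i\in\S}\X_i$. Almost surely, this is an affine space of dimension $\max\{d-\mnorm{\S}m,0\}$. Since $\mnorm{\H}>n-2f$, these spaces coincide for all $\mnorm{\S}\ge n-2f$ exactly when $(n-2f)m\ge d$. \epf

\begin{theorem}
\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Suppose that Assumptions~\ref{asp:rand} and~\ref{asp:len} hold and that $k\le\gamma n$. Run Algorithm~\ref{algo} with $\zeta=(1-\gamma)^2/4$. With probability at least $1-e^{-n}$ over the matrices, the following holds simultaneously for all $1\le f<n/2$, all choices of $\H$ and of the costs, and all behaviors of the faulty agents. If the non-faulty agents have $2f$-redundancy and $\norm{x^*_\H}\le R$, then
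\[\norm{x_i^t-x^*_\H}\le 16^nd^2\,2^{-t}R,\qquad\forall i\in\H,\ t\ge1.\]
\end{theorem}
\medskip

Thus $O(n+\log d+\log(R/\delta))$ iterations give accuracy $\delta<R$. We deduce Theorem~\ref{thm:main} from the next result. Its second part removes the factor $16^nd^2$ when the redundancy has a constant margin.

\medskip
\begin{theorem}
\label{thm:list}
For every $\zeta\in(0,1)$ there is a constant $C$ such that, under Assumptions~\ref{asp:rand} and~\ref{asp:len}, the following holds with probability at least $1-4^{-n}$ over the matrices. Consider any execution of Algorithm~\ref{algo} with at most $f<n$ faulty agents, where
\begin{align}
(n-f)^2\ge kn+\zeta n^2. \label{eqn:johnson}
\end{align}
Let $x^*$ be any point with $\norm{x^*}\le R$ that is within distance $\nu\ge0$ of $\X_j$ for every $j\in\H$. Then, for all $i\in\H$ and all $t\ge1$ with $2^{-t}R\ge C\sqrt k\,\nu$:
\begin{enumerate}
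\item The list $\L_i^t$ has at most $2/\zeta$ points, and one of them is within $2^{-t}R$ of $x^*$.
\item If $n-2f\ge k+\zeta n$, then every point of $\L_i^t$ is within $2^{-t}R$ of $x^*$.
\end{enumerate}
\end{theorem}

\section{\bfseries Proofs of Theorems~\ref{thm:main} and~\ref{thm:list}}
\label{sec:proof}

Part I bounds sums over routes. Part II derives two properties of the random matrices. Parts III and IV are deterministic and analyze Steps S2 and S3. The final step proves both theorems.

The $P_j$ are independent, uniformly random orthogonal projections of rank $m$. We write $A_\S$ for the matrix obtained by stacking the $A_j$ with $j\in\S$. Matrix norms are operator norms. We use the following standard facts.

\smallskip
\noindent{\bf (F1)}~\cite{ds} With probability at least $1-2e^{-s^2/2}$, all $\min\{a,b\}$ singular values of an $a\times b$ standard Gaussian matrix lie in $[\,\mnorm{\sqrt a-\sqrt b}-s,\ \sqrt a+\sqrt b+s\,]$.

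\smallskip
\noindent{\bf (F2)}~\cite{dg,ball} Let $u\in\R^b$ be a unit vector, $b\ge3$ and $0<\delta<1$. For a uniformly random projection $P$ of rank $a$ and a uniformly random unit vector $g$,
\begin{align*}
\Pr\big[\,\mnorm{(b/a)\norm{Pu}^2-1}>\delta\,\big]&\le2e^{-a\delta^2/12},\\
\Pr\big[\,\mnorm{\iprod{g}{u}}>\delta\,\big]&\le2e^{-b\delta^2/2},\\
\Pr\big[\,\mnorm{\iprod{g}{u}}<\delta\,\big]&\le\delta\sqrt b.
\end{align*}

\noindent{\bf (F3)} (Pietsch factorization; see~\cite[Prop.~2.3]{tropp}.) Suppose that $\sum_{w=1}^s\mnorm{\iprod{v}{\xi_w}}\le\tau s$ for all unit vectors $v$. Then some set $\G$ of at least $s/2$ indices satisfies $\sum_{w\in\G}\xi_w\xi_w^T\preceq\pi\tau^2sI$.

\medskip
\noindent{\bf Part I: Sums over routes.} We first treat an idealized family of matrices, by the usual argument for Haagerup inequalities.

\medskip
\begin{lemma}
\label{lem:model}
Let $L_1,\ldots,L_n\in\R^{d\times d}$ satisfy $\norm{L_j}\le1$ and $L_i^TL_j=0$ for $i\ne j$. Put
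\begin{align}
\tilde T_j=\sqrt{k-1}\,(L_j+L_j^T)-(k-2)L_jL_j^T. \label{eqn:model}
\end{align}
If $2\le k\le\mnorm{\S}$, then for all unit vectors $v,z$,
\[\sum_{w\in\W_\ell(\S)}\mnorm{\iprod{v}{\tilde T_wz}}\le(2\ell+1)(k\mnorm{\S})^{\ell/2}.\]
\end{lemma}

\pf For a sequence $a\in\S^s$, write $L_a=L_{a_1}\cdots L_{a_s}$. The $L_j$ are contractions with orthogonal ranges, so $\sum_jL_jL_j^T\preceq I$. By induction on $s$,
\begin{align}
\sum_{a\in\S^s}\norm{L_a^Tv}^2\le1, \label{eqn:bessel}
\end{align}
and the same holds for $z$.

Expand $\tilde T_w$ using~\eqref{eqn:model}. Consecutive entries of $w$ differ. Hence, in a nonzero term, a factor ending in $L_j^T$ can be followed only by factors of the form $L_{j'}^T$. The remaining terms are
\[(k-1)^{\ell/2}\,L_{(w_1,\ldots,w_s)}L_{(w_\ell,\ldots,w_{s+1})}^T\]
for $0\le s\le\ell$, and
\[-(k-2)(k-1)^{(\ell-1)/2}\,L_{(w_1,\ldots,w_s)}L_{(w_\ell,\ldots,w_s)}^T\]
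for $1\le s\le\ell$.

For each term, use $\mnorm{\iprod{v}{L_aL_b^Tz}}\le\norm{L_a^Tv}\norm{L_b^Tz}$, sum over all $w\in\S^\ell$, and apply the Cauchy--Schwarz inequality. By~\eqref{eqn:bessel}, the two sums of squares are at most $\mnorm{\S}^{\ell-s}$ and $\mnorm{\S}^{s}$ for a term of the first kind. They are at most $\mnorm{\S}^{\ell-s}$ and $\mnorm{\S}^{s-1}$ for a term of the second kind. The total is at most
\[(\ell+1)(k\mnorm{\S})^{\ell/2}+\ell\,k^{(\ell+1)/2}\mnorm{\S}^{(\ell-1)/2}.\]
The claim follows because $k\le\mnorm{\S}$. \epf

The next lemma transfers this bound to the random matrices $T_j$. It must hold for all $v$ and $z$ at once, since the faulty agents influence the points from which routes start.

\medskip
\begin{lemma}
\label{lem:routes}
Fix $\ell\ge1$. Suppose that $n$ is sufficiently large in terms of $\ell$, that $2\le k\le n$, and that $m\ge n^{10\ell}$. With probability at least $1-8^{-n}$, for all $\S\subseteq\V$ with $\mnorm{\S}\ge k$ and all unit vectors $v,z$,
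\begin{align}
\sum_{w\in\W_\ell(\S)}\mnorm{\iprod{v}{T_wz}}\le8\ell\,(k\mnorm{\S})^{\ell/2}. \label{eqn:routes}
\end{align}
\end{lemma}

\pf It suffices to bound the norm of
\[M=\sum_{w\in\W_\ell(\S)}a_wT_w\]
by the right side of~\eqref{eqn:routes}, for every $\S$ and all signs $a_w$. Put
\[B=m^{1/10},\quad p=\lceil3B\rceil,\quad q=2p\ell n^\ell,\quad\delta=B^{-17/4}.\]
Then $n^\ell\le B$, $d\le B^{11}$ and $q=O_\ell(B^2)$. For large $n$,
\begin{align}
6\ell n^{2\ell}q\delta\le1,\qquad q/m\le\delta\le1/2,\qquad m\delta^2=B^{3/2}. \label{eqn:params}
\end{align}
There are at most $2^n2^{n^\ell}\le4^B$ choices of $\S$ and the signs. Fix one of them.

{\em Power iteration.} Let $g$ be a uniformly random unit vector, independent of the matrices. Apply (F2) to a top right singular vector of $M$. Except with probability $4^{-p}\sqrt d$,
\begin{align}
\norm{(M^TM)^pg}\ge4^{-p}\norm{M}^{2p}. \label{eqn:power}
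\end{align}
Computing $(M^TM)^pg$ route by route takes at most $q$ multiplications of a vector by some $T_j$. We reveal the projections only as far as this computation needs them.

{\em Revealing the projections.} We maintain subspaces $E_j$, initially zero, with the following property. The space $E_j$ is invariant under $P_j$ and has dimension $2s_j$. The restriction of $P_j$ to it is known and has rank $s_j$. Given $g$ and everything revealed, the restrictions of the $P_j$ to $E_j^\perp$ are independent uniformly random projections of ranks $m-s_j$.

Suppose that $T_jy$ is needed. If $y\in E_j$, it is already known. Otherwise, let $u$ be the normalized component of $y$ in $E_j^\perp$, and reveal
\[P_ju=\theta u-\sqrt{\theta(1-\theta)}\,u'.\]
Here $\theta=\norm{P_ju}^2$ lies in $(0,1)$ almost surely, because $s_j<q<m\le d/2$. By rotational invariance, $u'$ is a uniformly random unit vector orthogonal to $E_j$ and $u$. The plane spanned by $u,u'$ is invariant under $P_j$, which has rank one on it. We add this plane to $E_j$. The conditional law of $P_j$ is invariant under rotations of the new $E_j^\perp$, so the property is preserved.

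At such a step, the conditional mean of $k\theta$ is $(1-s_j/m)/(1-2s_j/d)$, which lies in $[1-\delta,1]$. Also, $m-s_j\ge m/2$, and $u'$ is uniform on the sphere of a space of dimension at least $m$. By (F2), except with probability $4q^2e^{-m\delta^2/24}$, both of the following hold:
\begin{itemize}
\item $\mnorm{k\theta-1}\le2\delta$ at every step;
\item the vectors $u'$ from any two different steps have inner product at most $\delta$ in absolute value.
\end{itemize}
Assume these two conditions and~\eqref{eqn:power}.

{\em Comparison with Lemma~\ref{lem:model}.} Let $\hat T_j$ equal $T_j$ on the final space $E_j$ and zero on $E_j^\perp$. It is symmetric and has norm at most $k-1$. Define $\hat M$ from the $\hat T_j$ in the same way as $M$. Every vector that was multiplied by $T_j$ lies in $E_j$. Hence $(M^TM)^pg=(\hat M^T\hat M)^pg$, and~\eqref{eqn:power} gives
\begin{align}
\norm{M}\le2\norm{\hat M}. \label{eqn:hat}
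\end{align}

Let $J_j=\sum u'u^T$, where the sum runs over the planes of agent $j$. These planes are mutually orthogonal. In the basis $u,u'$ of one of them, $\hat T_j$ has the matrix
\[\begin{pmatrix}1-k\theta&k\sqrt{\theta(1-\theta)}\\ k\sqrt{\theta(1-\theta)}&1-k+k\theta\end{pmatrix}.\]
At $\theta=1/k$, this is the matrix of the right side of~\eqref{eqn:model} with $J_j$ in place of $L_j$. The diagonal entries differ from those values by at most $2\delta$, with opposite signs. The identity
\[k^2\theta(1-\theta)-(k-1)=(k\theta-1)(k-1-k\theta)\]
shows that the off-diagonal entries differ by at most $2\delta\sqrt{k-1}$. The two operators therefore differ in norm by at most $2\delta\sqrt k$.

Let $F$ have as columns the vectors $u'$ of all the agents. Then $\norm{F^TF-I}\le q\delta<1$. The matrix $F(F^TF)^{-1/2}$ has orthonormal columns and is within $q\delta$ of $F$. Obtain $L_j$ from $J_j$ by replacing each $u'$ with the corresponding column of this matrix. These $L_j$ satisfy the hypotheses of Lemma~\ref{lem:model}, and $\norm{L_j-J_j}\le q\delta$. Consequently,
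\[\norm{\hat T_j-\tilde T_j}\le2\delta\sqrt k+2\sqrt k\,q\delta+2kq\delta\le6kq\delta\le1.\]
In particular, $\norm{\tilde T_j}\le k$. Define $\tilde M$ from the $\tilde T_j$. Replacing the factors one at a time and using~\eqref{eqn:params}, we get
\[\norm{\hat M-\tilde M}\le n^\ell\cdot\ell k^{\ell-1}\cdot6kq\delta\le1.\]
By~\eqref{eqn:hat} and Lemma~\ref{lem:model},
\[\norm{M}\le2\big((2\ell+1)(k\mnorm{\S})^{\ell/2}+1\big)\le8\ell(k\mnorm{\S})^{\ell/2}.\]
The probability that this fails for some $\S$ and some signs is at most
\[4^B\big(64^{-B}B^6+4q^2e^{-B^{3/2}/24}\big).\]
For large $n$, this is at most $8^{-B}\le8^{-n}$. \epf

\noindent{\bf Part II: Two properties of the matrices.} From now on, $\H$ denotes a set of exactly $h=n-f$ non-faulty agents. Nothing will be assumed about the replies of the other agents. Note that $\mnorm{\W_D(\H)}=\beta N$. Condition~\eqref{eqn:johnson} implies $h\ge k$, $h\ge\sqrt\zeta\,n$ and $kn/h^2\le1-\zeta$.

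\medskip
\begin{lemma}
\label{lem:event}
For each $\zeta$ there is a constant $C_0$ such that, if $C$ is sufficiently large and Assumptions~\ref{asp:rand} and~\ref{asp:len} hold, then the following hold with probability at least $1-4^{-n}$.

\smallskip
\noindent{\bf (P1)} Let $f$ satisfy~\eqref{eqn:johnson}, let $\mnorm{\H}=h$, and let $x^*$ be within $\nu$ of every $\X_j$ with $j\in\H$. For every starting point $x$ in Step S1 and every unit vector $v$,
\begin{align*}
&\frac1{\beta N}\sum_{w\in\W_D(\H)}\mnorm{\iprod{v}{y_w-x^*}}\\
&\qquad\le\eps\sqrt\beta\,\big(\norm{x-x^*}+C_0\sqrt k\,\nu\big).
\end{align*}

\noindent{\bf (P2)} For every unit vector $z$, at most $\zeta n/8$ indices $j\in\V$ satisfy $\sqrt k\norm{P_jz}>K$. At most $k+\zeta n/4$ indices satisfy $\sqrt k\norm{P_jz}<1/K$.
\end{lemma}

\pf For $j\in\H$, put $\nu_j=[x^*]_{\X_j}-x^*$, and put $\nu_j=0$ for other $j$. Then $P_j\nu_j=\nu_j$ and $\norm{\nu_j}\le\nu$. For $j\in\H$, the map~\eqref{eqn:over} sends $x^*+z$ to $x^*+T_jz+k\nu_j$. Hence, for $w\in\W_D(\H)$,
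\[y_w-x^*=T_w(x-x^*)+\sum_{\ell=1}^DkT_{w_1}\cdots T_{w_{\ell-1}}\nu_{w_\ell}.\]
We will show that, for all unit vectors $v,z$,
\begin{align}
\sum_{w\in\W_D(\H)}\mnorm{\iprod{v}{T_wz}}\le\eps\beta^{3/2}N, \label{eqn:signal}
\end{align}
and that, for $1\le\ell\le D$ and a constant $C_1=C_1(\zeta)$,
\begin{align}
\sum_{w\in\W_\ell(\H)}\mnorm{\iprod{v}{kT_{w_1}\cdots T_{w_{\ell-1}}\nu_{w_\ell}}}\le C_1n^\ell\sqrt k\,\nu. \label{eqn:noise}
\end{align}
These two bounds imply (P1). Indeed, the noise terms contribute at most $DC_1n^D\sqrt k\,\nu$ to the sum in (P1). Moreover,
\begin{align}
\beta^{3/2}N\ge\frac{(h-1)^{3D/2}}{n^{D/2}}\ge\Big(\frac{\sqrt\zeta}{2}\Big)^{3D/2}n^D. \label{eqn:betaN}
\end{align}

{\em Case 1: $k\le cn$.} Here $D=1$, and we may assume $m\ge1/c$. Fix a unit vector $z$ and signs $a_j$. The variable $\theta_j=\norm{P_jz}^2$ can be represented as $Y_j/Z_j$, where $Y_j$ and $Z_j$ are chi-square variables with $m$ and $d$ degrees of freedom, and $Z_j$ is independent of $\theta_j$. Thus $k\theta_j=\mathbb E[Y_j/m\mid\theta_j]$. For $\mnorm{s}\le m/4$, Jensen's inequality gives
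\[\mathbb E\,e^{s(k\theta_j-1)}\le\mathbb E\,e^{s(Y_j/m-1)}\le e^{2s^2/m}.\]
By the Chernoff bound, $\mnorm{\sum_ja_j\iprod{z}{T_jz}}>\eps\zeta n/2$ with probability at most $2e^{-nm(\eps\zeta)^2/32}\le2e^{-6cnm}$.

Take a union bound over all signs and over a $1/4$-net of the sphere with at most $9^d$ points. Since $d\le cnm$ and $n\le cnm$, the failure probability is at most $e^{-2cnm}\le4^{-n}$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Hence
\begin{align}
\sum_{j\in\V}\mnorm{\iprod{v}{T_jz}}\le\eps\zeta n\quad\text{for all unit }v,z. \label{eqn:one}
\end{align}
This gives~\eqref{eqn:signal}, because $\beta^{3/2}\ge(h/n)^2\ge\zeta$.

With $v=z$, \eqref{eqn:one} reads $\sum_j\mnorm{1-k\norm{P_jz}^2}\le\eps\zeta n$. Each index counted in (P2) contributes at least $1/2$ to this sum, which proves (P2). It also follows that $\sum_jk\norm{P_jv}^2\le2n$. Since $\mnorm{\iprod{v}{\nu_j}}\le\nu\norm{P_jv}$, the Cauchy--Schwarz inequality gives~\eqref{eqn:noise} with $C_1=2$.

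{\em Case 2: $k>cn$.} For large $C$, Assumption~\ref{asp:len} gives $m\ge n^{10D}$ and $k\ge16$. Apply Lemma~\ref{lem:routes} for $\ell=1,\ldots,D$. Apply (F1) with $s=\sqrt m$ to every $A_\S$. The total failure probability is at most $D8^{-n}+2^{n+1}e^{-m/2}\le4^{-n}$.

By~\eqref{eqn:routes} and~\eqref{eqn:betaN}, the left side of~\eqref{eqn:signal} divided by $\beta^{3/2}N$ is at most
\[8D\Big(\frac{kn}{h^2}\Big)^{D/2}\Big(\frac{h}{h-1}\Big)^{3D/2}\le16D(1-\zeta)^{D/2}\]
for large $n$. Now~\eqref{eqn:D} gives~\eqref{eqn:signal}.

The singular values of each $A_j$ lie in $[\sqrt d/2,\,2\sqrt d]$. Therefore
\[\frac{\norm{A_jz}^2}{4m}\le k\norm{P_jz}^2\le\frac{4\norm{A_jz}^2}{m}.\]
As $\norm{A_\V}^2\le9nm$, we have $\sum_jk\norm{P_jz}^2\le36n$. The first claim of (P2) follows from $36/K^2\le\zeta/8$. Next, suppose that $\mnorm{\S}>k+\zeta n/4$. For large $n$,
\[\sqrt{\mnorm{\S}}-\sqrt k-1\ge\zeta\sqrt n/8-1\ge\zeta\sqrt n/10.\]
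Thus $\sum_{j\in\S}k\norm{P_jz}^2\ge\zeta^2n/400=n/K^2$. Some $j\in\S$ therefore has $\sqrt k\norm{P_jz}\ge1/K$, which proves the second claim.

For~\eqref{eqn:noise}, split $\V$ into at most $9/c$ groups of size at most $k/4$. For a group $\S$, the matrix $A_\S$ has full row rank, and its singular values are at least $\sqrt m(\sqrt k/2-1)\ge\sqrt d/4$. So there is a vector $z_\S$ with $A_jz_\S=A_j\nu_j$ for all $j\in\S$ and $\norm{z_\S}\le4\sqrt k\,\nu$. For $j\in\S$ we then have $P_jz_\S=\nu_j$, and hence
\[k\nu_j=z_\S-T_jz_\S.\]
Substitute this into~\eqref{eqn:noise}, and apply~\eqref{eqn:routes} to routes in $\V$ of lengths $\ell-1$ and $\ell$. (For length zero, use $\mnorm{\iprod{v}{z_\S}}\le\norm{z_\S}$.) The routes with $w_\ell\in\S$ contribute at most $16Dn^\ell\norm{z_\S}$. Summing over the groups gives~\eqref{eqn:noise} with $C_1=576D/c$. \epf

\noindent{\bf Part III: The spectral filter.}

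\medskip
\begin{lemma}
\label{lem:filter}
Let $\tau>0$, and run the filter of Step S2 on $N$ points $y_w$ with $\Lambda=64\tau^2N$. It stops after at most $N$ updates. Suppose that some set $\G_0$ of $\beta N$ indices satisfies
\[\sum_{w\in\G_0}\mnorm{\iprod{v}{y_w-x^*}}\le\tau\beta N\]
for all unit vectors $v$. Then some candidate is within $26\tau/\sqrt\beta$ of $x^*$.
\end{lemma}

\pf Put $p=\dim U$. At an update, $\sum_w\omega_ws_w=\operatorname{tr}(\Gamma\Sigma)=p>0$, so $\bar s>0$. The weights stay in $[0,1]$, and each update sets a positive weight to zero. This proves the first claim.

Put $\xi_w=y_w-x^*$. By (F3), there is $\G\subseteq\G_0$ with
\begin{align}
\mnorm{\G}\ge\frac{\beta N}{2},\qquad\sum_{w\in\G}\xi_w\xi_w^T\preceq\frac{\beta\Lambda}{16}I. \label{eqn:core}
\end{align}
Let $\Omega=\sum_{w\in\G}\omega_w$. At any stage, the triangle inequality in the weighted $\ell_2$ norm on $\G$ gives, for all $v$,
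\begin{align}
\sqrt\Omega\,\mnorm{\iprod{v}{x^*}}\le\sqrt{v^T\Sigma v}+\tfrac14\sqrt\Lambda\,\norm{v}. \label{eqn:tri}
\end{align}

Consider an update. Put $v=\Gamma x^*$ and $\chi=\iprod{v}{x^*}$. Then $v^T\Sigma v=\chi$ and $\norm{v}^2\le\chi/\Lambda$. By~\eqref{eqn:tri}, $\Omega\chi\le25/16<2$. Now use $s_w\le2\chi+2\xi_w^T\Gamma\xi_w$, the bound $\operatorname{tr}\Gamma\le p/\Lambda$, and~\eqref{eqn:core}. Since $p>32/\beta$,
\[\sum_{w\in\G}\omega_ws_w\le4+\frac{\beta p}{8}\le\frac{\beta p}{4}=\frac\beta4\sum_w\omega_ws_w.\]
Thus at most a fraction $\beta/4$ of the removed weight comes from $\G$. The total removed weight is at most $N$, so $\Omega\ge\beta N/4$ throughout.

Let $\Pi$ be the orthogonal projection onto the final space $U$. Every unit vector $v\perp U$ has $v^T\Sigma v\le\Lambda$. Hence~\eqref{eqn:tri} gives
\[\norm{x^*-\Pi x^*}\le\frac{(5/4)\sqrt\Lambda}{\sqrt{\beta N/4}}=\frac{20\tau}{\sqrt\beta}.\]
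By~\eqref{eqn:core} and $\dim U\le32/\beta$, we also have $\sum_{w\in\G}\norm{\Pi\xi_w}^2\le2\Lambda$. Some $w\in\G$ therefore has $\norm{\Pi\xi_w}^2\le256\tau^2/\beta$. For this $w$, Pythagoras' theorem gives $\norm{\Pi y_w-x^*}^2\le656\tau^2/\beta\le26^2\tau^2/\beta$. \epf

\noindent{\bf Part IV: One iteration.} We first bound the list size, by the argument behind the Johnson bound. This needs no assumption on the replies. Put
\[h'=h-\zeta n/8,\qquad k'=k+\zeta n/4.\]
Suppose that $\L_i^t$ has $s\ge1$ points, with witnesses $\alpha^1,\ldots,\alpha^s$ from Step S3. Then $\norm{\alpha^a}^2\le h'$. Since the points are more than $r/3$ apart, $\iprod{\alpha^a}{\alpha^b}\le k'$ for $a\ne b$. By the Cauchy--Schwarz inequality,
\[\frac{(sh')^2}{n}\le\Big\lVert\sum_a\alpha^a\Big\rVert^2\le sh'+s^2k'.\]
Condition~\eqref{eqn:johnson} gives $h'^2/n-k'\ge\zeta n/2$. Therefore
\begin{align}
\mnorm{\L_i^t}\le2/\zeta. \label{eqn:size}
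\end{align}

\begin{lemma}
\label{lem:step}
Assume (P1), (P2) and~\eqref{eqn:johnson}, and let $x^*$ be within $\nu$ of every $\X_j$ with $j\in\H$. Suppose that $r\ge\max\{C_0,12K\}\sqrt k\,\nu$, and that some point of $\L_i^{t-1}$ is within $r$ of $x^*$. Put $\rho=r/(12K^2)$. Then:
\begin{enumerate}
\item Some candidate $\hat y$ is within $\rho$ of $x^*$.
\item Some point of $\L_i^t$ is within $r/2$ of $x^*$.
\item If $n-2f\ge k+\zeta n$, then every point of $\L_i^t$ is within $r/4$ of $x^*$.
\end{enumerate}
\end{lemma}

\pf Consider the routes started at a point within $r$ of $x^*$. By (P1), Lemma~\ref{lem:filter} applies with $\G_0=\W_D(\H)$ and $\tau=2\eps\sqrt\beta\,r$. This value of $\tau$ matches the choice of $\Lambda$ in the algorithm. We obtain a candidate $\hat y$ within $52\eps r=\rho$ of $x^*$.

For $j\in\H$, the distance $\Delta_j(y)$ differs from $\norm{P_j(y-x^*)}$ by at most $\nu$. Also, $\sqrt k\,\nu\le K\rho$, and the threshold that defines $\S(y)$ is $r/(6K)=2K\rho$. The first claim of (P2) thus gives
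\begin{align}
\mnorm{\S(\hat y)\cap\H}\ge h'. \label{eqn:near}
\end{align}
Now let $y$ be a candidate with $\norm{y-x^*}>r/4=3K^2\rho$. Each $j\in\S(y)\cap\H$ satisfies
\[\sqrt k\,\norm{P_j(y-x^*)}\le3K\rho<\norm{y-x^*}/K.\]
By the second claim of (P2),
\begin{align}
\mnorm{\S(y)\cap\H}\le k'\quad\text{if }\norm{y-x^*}>r/4. \label{eqn:far}
\end{align}

A candidate farther than $r/3$ from $\hat y$ is farther than $r/4$ from $x^*$. By~\eqref{eqn:near} and~\eqref{eqn:far}, spreading the weight $h'$ uniformly over $\S(\hat y)\cap\H$ shows that $\hat y$ is admissible. By maximality, $\L_i^t$ has a point within $r/3$ of $\hat y$. That point is within $r/2$ of $x^*$.

Finally, every admissible candidate has at least $h'-f$ supporters in $\H$. If $n-2f\ge k+\zeta n$, this number exceeds $k'$, and~\eqref{eqn:far} gives the last claim. \epf

\noindent{\bf Final step.} Take $C\ge\max\{C_0,12K\}$ large enough for Lemma~\ref{lem:event}. The initial list contains a point within $R$ of $x^*$. Theorem~\ref{thm:list} follows from~\eqref{eqn:size} and Lemma~\ref{lem:step} by induction on $t$.

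For Theorem~\ref{thm:main}, Lemma~\ref{lem:red} lets us take $x^*=x^*_\H$ and $\nu=0$. It also gives $h\ge(n+k)/2$, so
\[h^2-kn\ge(n-k)^2/4\ge\zeta n^2.\]
Thus~\eqref{eqn:johnson} holds, and Lemma~\ref{lem:step} applies in every iteration. The candidate $\hat y$ has $\Delta_j(\hat y)\le\rho$ for all $j\in\H$. Hence the candidate $x_i^t$ chosen in Step S4 has score at most $\rho$. At most $f$ agents lie outside $\H$. So there is a set $\S\subseteq\H$ with $\mnorm{\S}\ge n-2f\ge k$ such that
\begin{align}
\norm{P_j(x_i^t-x^*)}\le\rho,\qquad\forall j\in\S. \label{eqn:fit}
\end{align}

It remains to bound the smallest singular value of $A_\S$, for all $\mnorm{\S}\ge k$ at once. Let $G$ be the square matrix formed by the first $d$ rows of $A_\S$. The distance from a row of $G$ to the span of the other rows is distributed as the absolute value of a standard Gaussian. It is below $8^{-n}/d$ with probability at most $8^{-n}/d$. The columns of $G^{-1}$ have the reciprocals of these distances as their norms. By a union bound over rows and sets, except with probability $4^{-n}$,
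\[\norm{A_\S z}\ge8^{-n}d^{-3/2}\norm{z}\quad\text{for all $z$ and all }\mnorm{\S}\ge k.\]
By (F1), $\norm{A_\V}\le4\sqrt{nm}\le4\sqrt{nd}$, except with probability $2e^{-2n}$. Since $A_j=A_jP_j$, \eqref{eqn:fit} gives $\norm{A_\S(x_i^t-x^*)}\le4n\sqrt d\,\rho$. As $\rho\le2^{-t}R/6$, we conclude that
\[\norm{x_i^t-x^*}\le4n\,8^nd^2\rho\le16^nd^2\,2^{-t}R.\]
The total failure probability is at most $2\cdot4^{-n}+2e^{-2n}$, which is below $e^{-n}$ for large $n$. All the events used depend only on the matrices. This proves Theorem~\ref{thm:main}. \epf

\section{\bfseries Example}
\label{sec:ex}

We compare the guarantees analytically at rate one half. Let $k=n/2$, so that the network holds $2d$ Gaussian measurements in total. Let $n$ be large and $m\ge n^C$.

Suppose that the non-faulty costs share the minimum point $x^*$, are $\mu$-smooth, and have a $\lambda$-strongly convex average. Smoothness gives $Q_j(x^*+z)-Q_j(x^*)\le\frac\mu2\norm{P_jz}^2$. Averaging over $\H$ yields $\lambda I\preceq\frac{\mu}{\mnorm{\H}}\sum_{j\in\H}P_j$, and taking traces gives $\lambda/\mu\le1/k$. Condition~\eqref{eqn:old} then forces $f/(n-f)<1/n^2$, that is, $f=0$.

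The gradient filters of~\cite{gv,gv3} are guaranteed to tolerate only a bounded number of faults here. The guarantee for convex decoding~\cite{stojnic} reaches about $(1-1/\sqrt2)\,n/2\approx0.146\,n$ faults, if the true matrices are known. Theorem~\ref{thm:main} gives every $f\le n/4$. By Lemma~\ref{lem:red}, $2f$-redundancy fails for larger $f$.

Now let the measurements be noisy, with $\norm{A_jx^*-b_j}\le\sigma\sqrt m$ for all $j\in\H$. On the event of Lemma~\ref{lem:event}, the singular values of $A_j$ are at least $\sqrt d/2$. We may therefore take $\sqrt k\,\nu=2\sigma$. Suppose that $f/n$ is a fixed fraction below $1/4$, that $C$ is chosen accordingly, and that $\sigma>0$ is known. By Theorem~\ref{thm:list}, each non-faulty agent can stop with error $O(\sigma)$.

\section{\bfseries Summary}
\label{sec:sum}

For Gaussian minimum sets with polynomially long blocks, at any fixed rate below one, $2f$-redundancy alone permits exact fault-tolerance in polynomial time. At small rates, blocks of large constant length suffice. Filtering routes of over-relaxed projections reaches the Johnson bound up to any fixed margin, and the redundancy threshold lies strictly inside that bound. We do not know the shortest block length for which the result holds at a given rate. We also leave open the case $k/n\to1$ and the case of minimum sets that are not affine.

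\end{document}
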